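# Partial Transfer Learning Through Source Residuals: A Short Proof of Consistency and Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

**Abstract** Qu's Partial Transfer Learning (PTL) estimates a causal coefficient in a small target sample by borrowing nuisance coefficients from large source samples. Its main theorem states that the shift-corrected estimator approaches an oracle estimator at fixed target size, and is consistent and asymptotically normal as the target grows. We prove this theorem in a few lines, for homogeneous and heterogeneous sources at once. Each source transfers the sum of its own mean residual and a prediction for the target. The residuals are negligible, and the predictions combine into the target's nuisance mean. The proof needs no independence between cross-fitted estimators and no limit theorem in the sources. It also covers vector treatments, and it corrects the limits stated for the estimator without shift correction.

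**Keywords** Partial Transfer Learning; Regression Estimator; Two-Step Estimation

## 1 Introduction

Transfer learning uses large related samples to improve inference from a small one. In high-dimensional regression, Li *et al.* (2022) and Tian and Feng (2022) assume that the source and target coefficients are close. Lin *et al.* (2024) instead let the target coefficient be nearly a linear combination of the source coefficients. For inference on a treatment coefficient, He *et al.* (2024) transfer a shared representation of the confounders and obtain asymptotic normality.

Qu (manuscript) studies a linear model in which the treatment coefficient varies freely between samples, while each source shares some or all of its nuisance coefficients with the target. The main result is Theorem 2.2 of that paper, together with its homogeneous counterpart, Theorem 1.2. Both allow covariate shift, and both take rates for the source estimators as hypotheses.

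The only proofs we know are Qu's, which together occupy about forty displayed lines. They expand the error into five terms, with shared and unshared coordinates tracked separately for heterogeneous sources. The terms are examined once for consistency and again for normality. The second pass appeals to independence obtained from cross-fitting.

We regroup the estimator before substituting the model. The shift correction supplies exactly the coordinates missing from the fitted source regression, so that

$$\text{quantity transferred}=\text{mean source residual}+\text{predicted target nuisance on the shared coordinates}.$$

At the true coefficients, the first term is an average of source noise and the second is exact. Estimating the coefficients changes both terms only at the source rate. This gives one expansion, from which all three conclusions of the theorem follow.

The ingredients are classical. A prediction plus a mean residual is the form of the survey regression estimator (Cassel *et al.*, 1976), which also underlies prediction-powered inference (Angelopoulos *et al.*, 2023). Comparing an estimator with its version at the true nuisance value is standard in two-step estimation (Gong and Samaniego, 1981; Newey and McFadden, 1994). The model, the estimators and the use of $n_0=o(n_k)$ to discard source errors are Qu's.

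Our contribution is to recognize this form in PTL. Doing so removes the five-term decomposition, the second pass, the distinction between the two kinds of source, and the independence step. The last point matters because Qu's final estimators are averaged over all folds and need not be independent. The same calculation shows that parts of Qu's Theorems 1.1 and 2.1, on the uncorrected estimator, are false as stated. We prove corrected versions.

## 2 Notation and Organization

The index $0$ denotes the target, and $k=1,\dots,K$ denotes a source. Sample $l\in\{0,\dots,K\}$ consists of $n_l$ i.i.d. copies of $(Y_l,D_l,X_l)$. A bar or $\widehat{\mathbb E}$ denotes an average over the relevant sample, and $\mathbb V$ denotes variance. The norm $\|\cdot\|$ is a fixed $\ell_r$ norm, $1\le r\le\infty$, with dual norm $\|\cdot\|_*$. Equation $(j)$ of Qu's paper is cited as (Q.$j$).

The symbol $\xrightarrow{d}$ means weak convergence, as it does in Qu's proofs. Qu's notation section defines it by total variation, and Proposition 2 treats that reading. Statements about an estimator refer to the event on which its denominator is invertible.

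Section 3 gives the model. Section 4 defines the estimators and states the results, and Section 5 discusses their scope. Appendix A contains the conditions and the complete proof of the main theorem. Appendices B and C prove the supplementary results.

## 3 Underlying Model

For $l=0,\dots,K$,

$$Y_l=D_l^\top\rho_l+X_l^\top\beta_l+V_l,\qquad \mathbb E[V_l\mid X_l,D_l]=0,\tag{1}$$

$$D_l=\boldsymbol\gamma_l^\top X_l+U_l,\qquad \mathbb E[U_l\mid X_l]=0,\tag{2}$$

where $D_l\in\mathbb R^p$ and $X_l\in\mathbb R^q$. The numbers $p,K$ and the laws of $(D_l,V_l)$ are fixed, and each $V_l$ has finite variance. The dimension $q$ may grow. Put

$$\sigma_0^2=\mathbb V(V_0),\qquad m=\mathbb E D_0,\qquad \mathbf Q=\mathbb E[D_0D_0^\top].$$

Source $k$ shares the coordinates in a set $\mathcal J_k$ with the target. Let $\mathbf P_k$ be the coordinate projection onto $\mathcal J_k$.

- For *homogeneous* sources, every $\mathcal J_k$ equals $\{1,\dots,q\}$, and we set $w=1/K$.
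- For *heterogeneous* sources, the $\mathcal J_k$ partition $\{1,\dots,q\}$, and we set $w=1$.

Both designs satisfy

$$\mathbf P_k\beta_k=\mathbf P_k\beta_0,\qquad w\sum_{k=1}^K\mathbf P_k=\mathbf I.\tag{3}$$

## 4 PTL on Homogeneous and Heterogeneous Sources

Source $k$ provides a double/debiased machine learning (DML) estimate $\hat\rho_k$ (Chernozhukov *et al.*, 2018) and a SCAD-penalized estimate $\hat\beta_k$ (Fan and Li, 2001). In Sections 4.1 and 4.2, $p=1$.

### 4.1. Without Covariate Shift

The estimators (Q.8) and (Q.18) are the two cases of

$$\hat\rho=\frac{\bar Y_0-w\sum_kT_k}{\bar D_0},\qquad T_k=\bar Y_k-\bar D_k\hat\rho_k-\bar X_k^\top(\mathbf I-\mathbf P_k)\hat\beta_k.\tag{4}$$

### 4.2. Covariate Shift

The estimators of (Q.9) and of Qu's Meta-Algorithm-3.2 are the two cases of

$$\hat\rho^*=\frac{\bar Y_0-w\sum_kT_k^*}{\bar D_0},\qquad T_k^*=T_k-(\bar X_k-\bar X_0)^\top\mathbf P_k\hat\beta_k.\tag{5}$$

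### 4.3. Remarks

(R1): For general $p$, Qu replaces the ratio by least squares:

$$\hat\rho_G=\widehat{\mathbf Q}^{-1}\,\widehat{\mathbb E}\big[D_0(Y_0-X_0^\top\tilde\beta)\big],\qquad \widehat{\mathbf Q}=\widehat{\mathbb E}[D_0D_0^\top],\qquad \tilde\beta=w\sum_k\mathbf P_k\hat\beta_k.\tag{6}$$

(R2): The source estimates enter our proofs only through their assumed rates. They may be computed with any of Qu's splitting schemes, or without splitting.

### 4.4. Theorems

Conditions *(C1)–(C6)* are Qu's and are stated in Appendix A.1. The first result contains Qu's Theorems 1.2 and 2.2.

**Theorem 1 (PTL with shift).** Let $p=1$. Under *(C1)–(C5)*, for either kind of source,

$$\hat\rho^*-\rho_0=\frac{\bar V_0+R}{\bar D_0},\qquad R=O_p(\varepsilon),\tag{7}$$

where $\varepsilon=o(n_0^{-1/2})$ is the source rate defined in (10). Consequently:

(i) if $n_0=O(1)$, then $\hat\rho^*-\rho_0-\bar V_0/\bar D_0\xrightarrow{p}0$;

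(ii) if $n_0\to\infty$, then $\hat\rho^*\xrightarrow{p}\rho_0$ and $\sqrt{n_0}(\hat\rho^*-\rho_0)\xrightarrow{d}N(0,\sigma_0^2/m^2)$.

**Corollary 1 (General $p$).** Under *(C1)–(C6)*,

$$\hat\rho_G-\rho_0=\widehat{\mathbf Q}^{-1}\big\{\widehat{\mathbb E}[D_0V_0]+O_p(\varepsilon)\big\}.\tag{8}$$

If $n_0=O(1)$, then $\hat\rho_G-\rho_0-\widehat{\mathbf Q}^{-1}\widehat{\mathbb E}[D_0V_0]\xrightarrow{p}0$. If $n_0\to\infty$, then $\hat\rho_G$ is consistent and

$$\sqrt{n_0}(\hat\rho_G-\rho_0)\xrightarrow{d}N(0,\mathbf Q^{-1}\boldsymbol\Sigma_0\mathbf Q^{-1}),\qquad \boldsymbol\Sigma_0=\mathbb E[D_0D_0^\top V_0^2].$$

The covariance equals $\sigma_0^2\mathbf Q^{-1}$ when $V_0$ is independent of $D_0$.

**Theorem 2 (PTL without shift, corrected).** Let $p=1$, and let every $X_k$ have the law of $X_0$, with mean $\mu$. If $q$ grows, keep the joint law of $D_0$, $V_0$ and the $X_0^\top\mathbf P_k\beta_0$ fixed. Put $\tau^2=\mathbb V(X_0^\top\beta_0)$. Under *(C1)–(C5)*,

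$$\hat\rho-\rho_0=\frac{\bar V_0+(\bar X_0-\mu)^\top\beta_0+O_p(\varepsilon)}{\bar D_0}.\tag{9}$$

If $n_0\to\infty$, then $\hat\rho$ is consistent and $\sqrt{n_0}(\hat\rho-\rho_0)\xrightarrow{d}N\big(0,(\sigma_0^2+\tau^2)/m^2\big)$. For homogeneous sources, *(C5)* is unnecessary.

The consistency claims in Qu's Theorems 1.1 and 2.1 are therefore correct. However, (Q.10), (Q.19) and (Q.21) omit the middle term of (9), whose variance is $\tau^2/n_0$. For an almost surely defined estimator, they fail whenever $\tau^2>0$. With nondegenerate covariates, this means whenever $\beta_0\ne0$.

For independent noise, Qu's benchmark is the target-only DML covariance $\sigma_0^2\widetilde{\mathbf Q}^{-1}$, where $\widetilde{\mathbf Q}=\mathbb E[U_0U_0^\top]$.

**Corollary 2 (Efficiency and prediction).** Assume *(C1)–(C6)*, let $n_0\to\infty$, and let $V_0$ be independent of $(D_0,X_0)$.

(i) We have $\mathbf Q^{-1}\preceq\widetilde{\mathbf Q}^{-1}$, with equality exactly when $\boldsymbol\gamma_0^\top X_0=0$ almost surely. For $p=1$, the estimator $\hat\rho^*$ strictly improves on the benchmark exactly when $m^2>\mathbb V(U_0)$.

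(ii) Put $\widehat Y=D^\top\hat\rho_G+X^\top\tilde\beta$ and $h=m^\top\mathbf Q^{-1}m$. On an independent target sample of size $n_0$,

$$n_0^{-1/2}\sum_i(\widehat Y_i-Y_i)\xrightarrow{d}N\big(0,\sigma_0^2(1+h)\big).$$

On the training sample, the limit is $N\big(0,\sigma_0^2(1-h)\big)$.

Thus (Q.17) and (Q.28) should be read as out-of-sample statements. The scalar criterion in (i) becomes (Q.31) under the normalization $m^2=\mathbb V(\boldsymbol\gamma_0^\top X_0)$ used in Qu's Appendix C.

The last two results treat other readings of the main theorem.

**Proposition 1 (Growing dimension).** Theorem 1 remains true if the moment bounds on the $X_l$ in *(C3)* are replaced by either of the following conditions.

(a) A deterministic set $\mathcal S$ of bounded size contains the supports of all $\beta_k$ and, with probability tending to one, those of all $\hat\beta_k$. Also, $\max_{l}\max_{j\in\mathcal S}\mathbb E|X_{lj}|=O(1)$. The growth of $q$ is unrestricted.

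(b) The norm in *(C5)* is Euclidean, the matrices $\mathbb E[X_lX_l^\top]$ have bounded operator norms, $q=O(n_k)$ for every $k\ge1$, and the target is independent of the source estimates.

A Euclidean rate and coordinatewise moment bounds alone do not suffice.

**Proposition 2 (Total variation).** Suppose that $V_0$ has a density and is independent of $(D_0,X_0)$, and that the target is independent of the source data and estimates. Then the normal limit in Theorem 1 holds in total variation. Under *(C1)–(C5)* alone, convergence in total variation can fail.

## 5 Discussion

Comparing (7) with (9) explains the role of the shift correction. With it, the sources estimate the realized nuisance mean $\bar X_0^\top\beta_0$. Without it, they estimate the population mean $\mu^\top\beta_0$. The correction therefore lowers the asymptotic variance by $\tau^2/m^2$ even when there is no shift.

As in Qu's theorems, the shared coordinates are known and the source rates are hypotheses. We make no claim about source detection. We also do not treat Qu's Corollary 4, which would require control of the nuisance error in a target-only predictor.

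## REFERENCE

[1] Angelopoulos, A. N., S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic (2023). Prediction-powered inference. *Science*, 382, 669–674.

[2] Cassel, C. M., C. E. Särndal, and J. H. Wretman (1976). Some results on generalized difference estimation and generalized regression estimation for finite populations. *Biometrika*, 63(3), 615–620.

[3] Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21(1), C1–C68.

[4] Fan, J., and R. Li (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96(456), 1348–1360.

[5] Gong, G., and F. J. Samaniego (1981). Pseudo maximum likelihood estimation: Theory and applications. *The Annals of Statistics*, 9(4), 861–869.

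[6] He, B., H. Liu, X. Zhang, and J. Huang (2024). Representation transfer learning for semiparametric regression. *arXiv:2406.13197*.

[7] Li, S., T. T. Cai, and H. Li (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society: Series B*, 84(1), 149–173.

[8] Lin, Z., J. Zhao, F. Wang, and H. Wang (2024). Profiled transfer learning for high dimensional linear model. *arXiv:2406.00701*.

[9] Newey, W. K., and D. McFadden (1994). Large sample estimation and hypothesis testing. *Handbook of Econometrics*, Volume IV, Chapter 36.

[10] Nourdin, I., and G. Poly (2013). An invariance principle under the total variation distance. *arXiv:1310.4266*.

[11] Prohorov, Yu. V. (1952). A local theorem for densities. *Doklady Akademii Nauk SSSR*, 83, 797–800.

[12] Qu, X. Partial transfer learning under high-dimensional confounding: Estimation, prediction, and efficiency. Manuscript, School of Economics, Xiamen University.

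[13] Tian, Y., and Y. Feng (2022). Transfer learning under high-dimensional generalized linear models. *Journal of the American Statistical Association*, DOI: 10.1080/01621459.2022.2071278.

## APPENDIX

## A Large Sample Properties for PTL

### A.1. Condition

We keep Qu's numbering and omit clauses that are never used.

*(C1)*: $\hat\rho_k-\rho_k=O_p(n_k^{-1/2})$ for $k\ge1$.

*(C2)*: $n_k\to\infty$ and $n_0=o(n_k)$ for $k\ge1$.

*(C3)*: The moments $\mathbb E\|D_l\|_2$, $\mathbb E\|X_l\|_*$ and $\mathbb E\|X_0\|_*^2$ are bounded. The matrices $\mathbf Q$ and $\widetilde{\mathbf Q}$ are finite and nonsingular.

*(C4)*: The nuisance coefficients are shared as in (3).

*(C5)*: $\|\hat\beta_k-\beta_k\|=O_p(n_k^{-1/2}+a_k)$ for $k\ge1$. Here $a_k=\max\{p'_{\lambda_k}(|\beta_{kj}|):\beta_{kj}\ne0\}\to0$, and $p_\lambda$ is the SCAD penalty.

*(C6)*: $\boldsymbol\Sigma_0$ is finite and positive definite.

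Three conventions are implicit in Qu's statements and proofs.

1. For the ratio estimators, $m\ne0$, since the stated variance divides by $m^2$.
2. For fixed $q$, *(C3)* asks only that the moments be finite. For growing $q$, Qu also treats covariate means as bounded multipliers of the SCAD error, which requires a uniform bound. Proposition 1 gives alternatives to the one chosen here.
3. SCAD has its oracle tuning, so $\lambda_k$ is of smaller order than the smallest nonzero $|\beta_{kj}|$. For fixed coefficients this just says $\lambda_k\to0$. Since $p'_\lambda(t)=0$ once $t/\lambda$ exceeds a fixed constant, $a_k=0$ eventually. This gives the root-$n_k$ rate used in (Q.39) and (Q.48).

By *(C2)* and the third convention,

$$\varepsilon:=\max_{k\ge1}\,(n_k^{-1/2}+a_k)=o(n_0^{-1/2}).\tag{10}$$

Theorem 1 uses only the first moments in *(C3)*, and it uses the third convention only for normality.

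### A.2. Theorem

Write $A\approx B$ for $A-B=O_p(\varepsilon)$.

**Proof of Theorem 1.** By Markov's inequality, $\bar D_l$ and $\|\bar X_l\|_*$ are $O_p(1)$, whatever the sample sizes. Hence *(C1)*, *(C5)* and Hölder's inequality give, for any coordinate projection $\mathbf P$,

$$\bar D_k\hat\rho_k\approx\bar D_k\rho_k,\qquad \bar X_l^\top\mathbf P\hat\beta_k\approx\bar X_l^\top\mathbf P\beta_k.\tag{11}$$

Chebyshev's inequality gives $\bar V_k\approx0$ for $k\ge1$. Collect the two terms of $T_k^*$ that contain $\bar X_k$, and then apply (11), (1) and (3):

$$T_k^*=\underbrace{\bar Y_k-\bar D_k\hat\rho_k-\bar X_k^\top\hat\beta_k}_{\text{mean source residual}}+\bar X_0^\top\mathbf P_k\hat\beta_k\;\approx\;\bar V_k+\bar X_0^\top\mathbf P_k\beta_k\;\approx\;\bar X_0^\top\mathbf P_k\beta_0.$$

Since $w\sum_k\mathbf P_k=\mathbf I$, the numerator of $\hat\rho^*$ is

$$\bar Y_0-w\sum_kT_k^*\;\approx\;\bar Y_0-\bar X_0^\top\beta_0=\bar D_0\rho_0+\bar V_0.$$

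This proves (7).

If $n_0$ is bounded, then $\bar D_0$ has one of finitely many laws. Thus $1/\bar D_0=O_p(1)$ where it is defined, and (i) follows.

If $n_0\to\infty$, then $\bar D_0\xrightarrow{p}m$ by the law of large numbers, $\sqrt{n_0}\,\bar V_0\xrightarrow{d}N(0,\sigma_0^2)$ by the central limit theorem, and $\sqrt{n_0}\,R\xrightarrow{p}0$ by (10). Slutsky's theorem gives (ii). □

**Proof of Corollary 1.** By (3), the vector $\tilde\beta-\beta_0=w\sum_k\mathbf P_k(\hat\beta_k-\beta_k)$ has norm $O_p(\varepsilon)$. Each row of $\widehat{\mathbb E}[D_0X_0^\top]$ has dual norm $O_p(1)$, by the Cauchy–Schwarz and Markov inequalities. Therefore

$$\widehat{\mathbb E}\big[D_0(Y_0-X_0^\top\tilde\beta)\big]\approx\widehat{\mathbb E}\big[D_0(Y_0-X_0^\top\beta_0)\big]=\widehat{\mathbf Q}\rho_0+\widehat{\mathbb E}[D_0V_0],$$

which proves (8). The limits follow as in Theorem 1, with $\widehat{\mathbf Q}$ in place of $\bar D_0$ and $D_0V_0$ in place of $V_0$. □

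**Proof of Theorem 2.** By (11), (1), (3) and Chebyshev's inequality,

$$T_k\approx\bar V_k+\bar X_k^\top\mathbf P_k\beta_0\approx\mu^\top\mathbf P_k\beta_0.$$

Thus $w\sum_kT_k\approx\mu^\top\beta_0$, which proves (9). The variable $V_0+(X_0-\mu)^\top\beta_0$ is centered. Its variance is $\sigma_0^2+\tau^2$, because $\mathbb E[V_0\mid X_0]=0$. The limits follow as before.

For homogeneous sources, $T_k$ does not involve $\hat\beta_k$. We may then omit *(C5)* and set $a_k=0$ in (10). □

## B Efficiency for PTL

**Proof of Corollary 2.** By (2),

$$\mathbf Q-\widetilde{\mathbf Q}=\mathbb E\big[(\boldsymbol\gamma_0^\top X_0)(\boldsymbol\gamma_0^\top X_0)^\top\big]\succeq0,$$

and inversion reverses the order of positive definite matrices. The scalar criterion compares $\sigma_0^2/m^2$ with $\sigma_0^2/\mathbb V(U_0)$. This proves (i).

For (ii), let primes mark averages over the evaluation sample. By (8), the mean prediction error is

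$$\bar D'^\top(\hat\rho_G-\rho_0)+\bar X'^\top(\tilde\beta-\beta_0)-\bar V'=m^\top\mathbf Q^{-1}\widehat{\mathbb E}[D_0V_0]-\bar V'+o_p(n_0^{-1/2}).$$

After multiplication by $\sqrt{n_0}$, the two averages on the right are jointly asymptotically normal, with variances $\sigma_0^2h$ and $\sigma_0^2$. Their covariance is zero for an independent sample and $\sigma_0^2h$ for the training sample. Taking the variance of their difference proves (ii). □

## C Dimension and Mode of Convergence

**Proof of Proposition 1.** Put $\delta_k=\hat\beta_k-\beta_k$. The proof of Theorem 1 uses moments of the $X_l$ only to show that $\bar X_k^\top\delta_k\approx0$ and $\bar X_0^\top\mathbf P_k\delta_k\approx0$.

Under (a), with probability tending to one, each of these products has at most $|\mathcal S|$ nonzero terms, all indexed by $\mathcal S$. Each term is $O_p(1)\,O_p(\varepsilon)$.

Under (b), let $C$ bound the operator norms. Then $\mathbb E\|\bar X_k\|_2^2\le C(1+q/n_k)$, which handles the first product. For the second, independence and Jensen's inequality give

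$$\mathbb E\big[(\bar X_0^\top\mathbf P_k\delta_k)^2\mid\delta_k\big]\le C\|\delta_k\|_2^2,$$

and the conditional Markov inequality applies.

For the last assertion, take $K=1$ and $q=n_1$. Let the covariates have independent coordinates, distributed as $N(1,1)$ in the target and $N(0,1)$ in the source. Let every $\beta_l$ and $\boldsymbol\gamma_l$ be the first unit vector, so that $m=1$. The artificial estimate $\hat\beta_1=\beta_1+q^{-1}(1,\dots,1)^\top$ has Euclidean error $n_1^{-1/2}$. However, $(\bar X_0-\bar X_1)^\top\delta_1\xrightarrow{p}1$, so $\hat\rho^*\xrightarrow{p}\rho_0-1$ as $n_0\to\infty$. □

**Proof of Proposition 2.** We use the following theorem of Prohorov (1952); see also Nourdin and Poly (2013). If centered i.i.d. real variables have a density and finite variance $\sigma^2$, then $n^{-1/2}$ times the sum of the first $n$ converges to $N(0,\sigma^2)$ in total variation.

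The remainder in (7) is $R=\bar X_0^\top\beta_0-w\sum_kT_k^*$, so $(R,\bar D_0)$ is independent of $\bar V_0$. We may therefore replace $\sqrt{n_0}\,\bar V_0$ by an independent $N(0,\sigma_0^2)$ variable, at a total variation cost tending to zero. After this replacement, the conditional law of $\sqrt{n_0}(\hat\rho^*-\rho_0)$ given $(R,\bar D_0)$ is

$$N\big(\sqrt{n_0}\,R/\bar D_0,\ \sigma_0^2/\bar D_0^2\big).$$

Its parameters converge in probability to $(0,\sigma_0^2/m^2)$. Nondegenerate normal laws depend continuously on their parameters in total variation, so bounded convergence proves the first assertion.

For the second, take $K=q=1$. Let $X_0$ be uniform on $\{1,2\}$, and let $U_0,V_0$ be uniform on $\{-1,1\}$, all three independent. Set $D_0=X_0+U_0$, and take any source satisfying the conditions with $n_1=n_0^8$.

The variable $\sqrt{n_0}\,\bar V_0/\bar D_0$ takes $O(n_0^2)$ values. By (7), $\sqrt{n_0}(\hat\rho^*-\rho_0)$ differs from it by $O_p(n_0^{-7/2})$. With probability tending to one, it therefore lies within $n_0^{-3}$ of one of those values. The union of these neighborhoods has Lebesgue measure $O(1/n_0)$, so its probability under the normal limit tends to zero. The total variation distance thus tends to one. □
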